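# Subtensors Determine the Learning Curve of Every Tensor Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Counting the sign patterns of a tensor model gives an upper bound on its generalization error. This bound can be far from the truth, so it cannot decide which of two representations of the same data generalizes better. We show that a local count does decide this. Consider any class of binary tensors of fixed order that is closed under selecting, duplicating and adding blank entities. Its minimax error from $M$ random entries equals, up to a factor $M^{o(1)}$ that is uniform over all classes, $1/M$ times the logarithm of the largest number of patterns on a subtensor with at most $M$ entries. We prove corresponding formulas for arbitrary labels and for real-valued tensors, where completion turns out to be equivalent to denoising subtensors. As an application, we determine the error exponent of every combination of understructured representations at every sample size.

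**Keywords:** Tensor Completion, Structured Data, Sign Patterns, Minimax Rates.

## 1 Introduction

Knowledge bases, temporal networks and purchase histories are all partially observed tensors. To predict their missing entries one must assume some structure, and there are many choices: low rank of the tensor, low rank of one or several flattenings, pairwise interactions, or a nonparametric condition. A basic question is how much each assumption improves generalization.

Nickel and Tresp [11] raised this question for over- and understructured representations. Following the matrix theory of [15], they bounded the error of a Tucker model by counting its sign patterns, and compared the bounds for different representations. They left real-valued data open. A comparison of upper bounds, however, need not reflect the true errors. We will meet a natural model of $n\times n\times n$ tensors for which the count is vacuous at $n^2$ observations, although the optimal error there is $n^{-2/3+o(1)}$.

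In this paper, we determine the optimal error for all models that treat entities anonymously, whether or not they are factorizations. If $\mathcal H_t$ is the set of patterns that the model allows on a subtensor of shape $t$, then the minimax error from $M$ observations is

$$
M^{\pm o(1)}\cdot\frac1M\,\max_{t_1\cdots t_m\le M}\log|\mathcal H_t| .
$$

Thus sign patterns should be counted on subtensors as large as the sample, over all aspect ratios. The difficult direction is the upper bound, because $M$ random entries do not lie in such a subtensor and may span one with $M^m$ entries. We first fix the setting, then prove this formula and its agnostic and real-valued versions, and finally use it to compare representations.

## 2 Theory and Methods

Throughout, $m$ is the order, $\boldsymbol n=(n_1,\dots,n_m)$ is the size of the data, and $N=\prod_i n_i$. A *shape* is a vector $t$ of $m$ positive integers. We write $[t]=\prod_i\{1,\dots,t_i\}$ and $|t|=\prod_i t_i$, and compare shapes coordinatewise. Entries lie in $[-1,1]$, and binary tensors have entries $\pm1$. The Frobenius norm is $\|\cdot\|$. Constants $c,C>0$ depend only on $m$ and, where it appears, on a parameter $\eta>0$, unless stated otherwise.

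### 2.1 Tensor Models

The *blank* value is $-1$ for binary data, meaning that a tuple is absent, and $0$ for real-valued data.

**Definition 1 (Tensor Model).** Let $\mathcal H$ be a nonempty set of tensors of shape $\boldsymbol n$. Given $Y\in\mathcal H$ and maps $\pi_i:\{1,\dots,t_i\}\to\{1,\dots,n_i\}\cup\{*\}$, form the tensor
$$x\mapsto Y(\pi_1(x_1),\dots,\pi_m(x_m)),$$
whose entry is blank whenever an index is mapped to $*$. Let $\mathcal H_t$ be the set of all tensors of shape $t$ obtained in this way. We call $\mathcal H$ a *model* if $\mathcal H_{\boldsymbol n}=\mathcal H$.

Entities may thus be renamed, duplicated, or replaced by entities that take part in no relation. Tucker and CP tensors of bounded rank form models, and so do their sign patterns, with $\operatorname{sgn}0=-1$. Unions and intersections of models are models.

**Definition 2 (Local Complexity).** For a binary model with at least two elements, let
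$$K(M)=\max\{\log|\mathcal H_t| : t\le\boldsymbol n,\ |t|\le M\}.$$
For any model, let
$$e(t)=\inf_{\mathcal C\text{ finite}}\Big(\log|\mathcal C|+\sup_{Y\in\mathcal H_t}\min_{X\in\mathcal C}\|X-Y\|^2\Big),\qquad E(M)=1+\max_{t\le\boldsymbol n,\ |t|\le M}e(t).$$

In the binary case $K(M)\ge\log2$ and $E(M)\le3K(M)$.

A *blow-up* of a tensor of shape $s$ repeats each index of mode $i$ exactly $q_i$ times. Each entry becomes a *cell* of $q=\prod_iq_i$ equal entries.

**Lemma 1.** *If $s\le\boldsymbol n$ and $1\le Q\le N/|s|$, there is a blow-up of shape at most $\boldsymbol n$ with $2^{-m}Q\le q\le Q$.*

*Proof.* Raise the $q_i$ in unit steps from $1$ to $\lfloor n_i/s_i\rfloor$. Each step at most doubles $q$, and the final value is at least $2^{-m}N/|s|$. Stop as soon as $q\ge2^{-m}Q$. □

### 2.2 The Information in a Noisy Copy

Let $F$ be a random array with entries in $[-1,1]$, and let $W$ be any random variable. The letter $Z$ denotes fresh standard Gaussian noise of the appropriate shape. With $I$ denoting mutual information, put
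$$J(F\mid W)=I(F;F+Z\mid W),\qquad V(F\mid W)=\mathbb E\|F-\mathbb E[F\mid W]\|^2 .$$
Let $\operatorname{mse}(F\mid W)$ be $V(F\mid W)$ divided by the number of entries.

**Lemma 2.** *The following hold.*

- (a) $J(F\mid W,W')\le J(F\mid W)\le I(F;W'\mid W)+J(F\mid W,W')$.
- (b) $J(F_1,\dots,F_a\mid W)=\sum_iJ\big(F_i\mid W,(F_l+Z_l)_{l<i}\big)$.
- (c) $J(F\mid W)\le V(F\mid W)/2$. *If $F$ is a scalar, then* $V(F\mid W)\le9J(F\mid W)$.
- (d) $V(F\mid W,F+Z)\le9J(F\mid W)$.
- (e) $J(F'\mid W)\le10J(F\mid W)+\mathbb E\|F-F'\|^2$ *for jointly distributed $F,F'$.*

*Proof.* In terms of differential entropy, $J(F\mid W)=h(F+Z\mid W)-h(Z)$. This gives (b). It also gives $J(F\mid W)-J(F\mid W,W')=I(F+Z;W'\mid W)$, which implies (a).

The first part of (c) is the Gaussian maximum entropy bound. For the second, condition on $W$ and apply Pinsker's inequality to the event $F+Z>0$. With $\Phi$ and $\varphi$ the normal distribution function and density,
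$$J(F)\ge2\operatorname{Var}\Phi(F)\ge2\varphi(1)^2\operatorname{Var}F\ge\tfrac19\operatorname{Var}F .$$
Applying this to each term of the entrywise chain rule (b) gives (d).

For (e), apply (a) to $F'$ with $W'=F+Z$. Data processing gives $I(F';W'\mid W)\le J(F\mid W)$. By (c) and (d),
$$J(F'\mid W,W')\le\mathbb E\|F-F'\|^2+V(F\mid W,W')\le\mathbb E\|F-F'\|^2+9J(F\mid W).\qquad\square$$

## 3 Minimax Generalization Bounds

A learner observes labels at $M$ independent uniform positions of $[\boldsymbol n]$, where $2\le M\le N$, and outputs an arbitrary tensor. We consider three minimax expected errors.

- $R(M)$: the labels are the entries of a binary $Y\in\mathcal H$, and the error is the fraction of wrong entries.
- $R^{\rm ag}(M)$: the binary label has an arbitrary law given its position, and the error is the excess misclassification probability over the best member of $\mathcal H$.
- $R^{\rm sq}(M)$: the labels are the entries of a real-valued $Y\in\mathcal H$ plus independent standard Gaussian noise, and the error of $X$ is $\|X-Y\|^2/N$.

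We write $a\approx b$ if, for every $\eta>0$, each side is at most $C(m,\eta)M^\eta$ times the other. The constant depends neither on the model nor on $\boldsymbol n$.

All upper bounds rest on the following result, which is proved in section 3.3.

**Theorem 1 (Covering).** *Let $\eta>0$ and $1\le M\le N$. Every model has a subset $\mathcal C$ with*
$$\log|\mathcal C|\le CM^\eta E(M),\qquad \sup_{Y\in\mathcal H}\min_{X\in\mathcal C}\frac{\|X-Y\|^2}{N}\le C\,\frac{E(M)}M .$$

We also use a standard bound for a finite set $\mathcal C$. In the first or third setting, let $\mu_X$ be the error of $X$, and let $\hat X$ minimize the empirical zero-one or squared loss over $\mathcal C$. Then
$$\mathbb E\mu_{\hat X}\le2\min_{X\in\mathcal C}\mu_X+\frac{16\log|\mathcal C|}M. \tag{1}$$
Indeed, the loss of $X$ minus that of $Y$ on one observation is a variable $\xi_X$ with mean $\mu_X$ and $\mathbb Ee^{-\xi_X/8}\le e^{-\mu_X/16}$. Its sample mean therefore satisfies $\mathbb E\max_X(\mu_X/2-\bar\xi_X)\le8\log|\mathcal C|/M$.

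### 3.1 Rates for the Zero-One Loss

**Theorem 2.** *For every binary model with at least two elements,*
$$\frac{c\,K(M)}{M\log^{m+1}M}\le R(M)\le CM^\eta\,\frac{K(M)}M$$
*for all $\eta>0$, and*
$$R^{\rm ag}(M)\approx\max_{t\le\boldsymbol n,\ |t|\le M}\frac{\log|\mathcal H_t|}{\sqrt{|t|\,M}} .$$

*Proof.* The upper bound on $R(M)$ follows from Theorem 1 and (1).

For the lower bound, let $t$ attain $K(M)$ and let $F$ be uniform on $\mathcal H_t$. Regard each position $s\in[t]$ also as a shape. Let $g(s)$ be the conditional entropy of $F(s)$ given the other entries in $[s]$. Those entries precede $s$ lexicographically, so the chain rule gives $K(M)\le\sum_sg(s)$. Since
$$\sum_{s\in[t]}|s|^{-1}\le(1+\log M)^m, \tag{2}$$
some $s$ satisfies $|s|g(s)\ge K(M)/(1+\log M)^m$.

The law of $F$ is invariant under permutations within each mode. Hence *every* entry in $[s]$ has conditional entropy $g(s)$ given the others in $[s]$. By Fano's inequality, a prediction of that entry from the others has error probability $\beta$ with $\beta\log(e/\beta)\ge g(s)$. As $g(s)\ge M^{-C}$, this gives $\beta\ge c\,g(s)/\log M$.

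Blow up $F|_{[s]}$ using Lemma 1 with $Q=N/M$, and fill it to shape $\boldsymbol n$ with blanks. The result belongs to $\mathcal H$, and each cell has probability between $2^{-m}/M$ and $1/M$. A given cell is missed by the sample with probability at least $(1-1/M)^M\ge1/4$, independently of $F$. Every learner thus has average error at least $c|s|g(s)/(M\log M)$, as required.

For the agnostic statement, denote its right side by $A$ and put $b_j=A\sqrt{2^jM}$ for $0\le j\le j_*=\lfloor\log_2M\rfloor$. Then $K(2^j)\le b_j$. Theorem 1 gives nets $\mathcal C_j\subseteq\mathcal H$ with $\log|\mathcal C_j|\le CM^\eta b_j$ and normalized Hamming radius at most $Cb_j/2^j$. The last net has radius at most $CA$, and we minimize the empirical loss over it.

Link each member of $\mathcal C_j$ to a nearest member of $\mathcal C_{j-1}$. The loss difference along a link is bounded by $1$ and has variance at most $Cb_j/2^j$. By Bernstein's inequality, the expected largest deviation of its sample mean, over all links at level $j$, is at most
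$$C\sqrt{\frac{b_j}{2^j}\cdot\frac{M^\eta b_j}M}+C\frac{M^\eta b_j}M\le CM^\eta A .$$
The same holds for the losses of $\mathcal C_0$ themselves, because $b_0\ge\log2$. Summing over the levels gives $R^{\rm ag}(M)\le CM^\eta A\log M$.

Conversely, let $t$ attain $A$. By the Sauer–Shelah lemma, $\mathcal H_t$ shatters a set of $v\ge\log|\mathcal H_t|/\log(|t|+1)$ positions. Blow up with $Q=N/|t|$. Give the labels mean $\pm\gamma$ on each of the $v$ shattered cells, where $\gamma=\frac14\sqrt{|t|/M}$, and mean zero elsewhere. For every choice of signs, $\mathcal H$ contains a Bayes classifier. Changing one sign changes the law of the sample by Kullback–Leibler divergence at most $3\gamma^2M/|t|=3/16$. Assouad's lemma [16] gives
$$R^{\rm ag}(M)\ge c\,v\gamma/|t|\ge cA/\log M.\qquad\square$$

### 3.2 Rates for Real-Valued Tensors

Let $\Delta(t)$ be the minimax value of $\mathbb E\|\hat Y-Y\|^2$ when $Y\in\mathcal H_t$ is estimated from a complete noisy copy $Y+Z$.

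**Theorem 3.** *For every model,*
$$1+M\,R^{\rm sq}(M)\ \approx\ E(M)\ \approx\ 1+\max_{t\le\boldsymbol n,\ |t|\le M}\Delta(t).$$

*Proof.* Theorem 1 and (1) give the upper bound on $R^{\rm sq}$. Least squares over a finite set $\mathcal C$ in Gaussian noise has risk at most $C(\min_{X\in\mathcal C}\|X-Y\|^2+\log|\mathcal C|)$, so $\Delta(t)\le Ce(t)$.

For the lower bounds, let $t$ attain $E(M)$ and write $\epsilon=e(t)$. We may assume $\epsilon\ge8$. Let $F$ be uniform on a maximal subset of $\mathcal H_t$ with squared distances greater than $\epsilon/2$. By the definition of $e(t)$, this subset has log cardinality at least $\epsilon/2$.

If $V(F\mid F+Z)\ge\epsilon/16$, Lemma 2(d) gives $J(F)\ge\epsilon/144$. Otherwise, rounding the posterior mean identifies $F$ with probability at least $1/2$, and Fano's inequality gives $J(F)\ge\epsilon/4-\log2$. In both cases $J(F)\ge\epsilon/144$. Now permute the indices of each mode at random. By Lemma 2(a), this does not decrease $J(F)$.

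Let $\ell=\lceil\log_2(8M)\rceil$, and let $O(x)$ consist of $\ell$ independent noisy copies of $F(x)$. Define $g(s)=V\big(F(s)\mid O|_{[s]\setminus\{s\}}\big)$. Use the lexicographic chain rule, drop conditioning as in Lemma 2(a), and apply the Gaussian bound at noise variance $1/\ell$. This gives
$$\frac\epsilon{144}\le I(F;O)\le\sum_{s\in[t]}I\big(F(s);O(s)\mid O|_{[s]\setminus\{s\}}\big)\le\frac\ell2\sum_{s\in[t]}g(s).$$
By (2), some $s$ has $|s|g(s)\ge c\,\epsilon/\log^{m+1}M$. By symmetry, every entry in $[s]$ has residual variance $g(s)$ given $O$ on the other entries in $[s]$.

Embed $F|_{[s]}$ with $Q=N/M$ as before. Each cell receives more than $\ell$ observations with probability at most $1/(\ell+1)!\le1/(8M)$. Hence, with probability at least $1/8$, a given cell is missed and no cell receives more than $\ell$ observations. This event depends only on the sampled positions. It follows that $R^{\rm sq}(M)\ge c|s|g(s)/M$.

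Finally, $\varphi(y-f)\ge\varphi(|y|+1)$ for $|f|\le1$, and the right side has integral greater than $0.3$. A noisy copy of an entry can therefore be generated so that, on an independent event of probability $0.3$, it carries no information. Hence $\Delta(s)\ge0.3\,|s|g(s)$. □

### 3.3 Bounds on Covering Numbers

We now prove Theorem 1. The idea is to describe a tensor by one global message and one message per slice. Once many slices are known, a further slice has little information on small subtensors, so induction on the order gives it a short description. The original slices may be far too expensive to reveal. We reveal their *current approximations* instead, which are cheap and, by Lemma 2(e), still have little information on subtensors. Repeating this step shortens the slice messages until none are needed.

A *random box* $T$ of shape $t$ consists of $t_i$ independent uniform indices in each mode $i$, drawn independently of everything else. Repetitions are allowed. Let $F_T$ be the corresponding subtensor of $F$. For integers $\lambda\ge2$ and $k\ge0$, define
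$$\rho_k(F\mid W)=\lambda^{-k}\max_tJ(F_T\mid W,T),$$
where $t$ ranges over the shapes with $|t|=\lambda^k$ whose sides are powers of $\lambda$.

**Lemma 3 (Compression).** *For all $m\ge1$ and $k\ge0$ there is a constant $A=A(m,k)$ with the following property. For every $\lambda\ge2$, every random tensor $F$ of order $m$ and every $W$, there is a jointly distributed variable $U$ such that, with $\rho=\rho_k(F\mid W)$,*
$$I(F;U\mid W)\le A\lambda^{k+m-1}\rho,\qquad\operatorname{mse}(F\mid W,U)\le A\rho .$$

*Proof.* Only the joint law of $(F,W,U)$ matters, so $U$ can always be generated from $(F,W)$ with fresh randomness. The symbol $\lesssim$ hides factors depending only on $m$ and $k$.

If $k=0$, take $U$ constant and use Lemma 2(c). If $m=1$, take $U=(T,F_T+Z)$ for a box with $\lambda^k$ entries. Then $I(F;U\mid W)=\lambda^k\rho$. By Lemma 2(b) and (c), this is a sum of $\lambda^k$ terms, each at least $\operatorname{mse}(F\mid W,U)/9$.

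Now let $m\ge2$ and $k\ge1$, and assume the lemma for order $m-1$. Write $F_x$ for the slice with first index $x$. A *scheme of level $j$* consists of a variable $G$ that includes $W$, together with a randomized rule producing a message $L$ from $(F,G,x)$. For $x$ uniform and independent of $(F,G)$, we require
$$I(F;G\mid W)\lesssim\lambda^{k+m-1}\rho,\qquad I(F;L\mid G,x)\lesssim\lambda^{k-j+m-2}\rho,\qquad\operatorname{mse}(F_x\mid G,x,L)\lesssim\rho. \tag{3}$$

Shapes with first side $1$ show that $\rho_k(F_x\mid W,x)\le\rho$. The induction hypothesis therefore gives a scheme of level $0$ with $G=W$.

Suppose that we have a scheme of level $j<k$, and put $a=\lambda^{j+1}$. Conditionally on $(F,G)$, draw independent pairs $(x_1,L_1),\dots,(x_a,L_a),(x,L)$ according to the scheme. Define
$$G'=\big(G,(x_i,L_i)_{i\le a}\big),\qquad S_i=\mathbb E[F_{x_i}\mid G,x_i,L_i],\qquad S=\mathbb E[F_x\mid G,x,L].$$
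Conditional independence and (3) give
$$I(F;G'\mid W)\le I(F;G\mid W)+a\,I(F;L\mid G,x)\lesssim\lambda^{k+m-1}\rho. \tag{4}$$

Let $T'$ be a random box in the last $m-1$ modes with $\lambda^{k-j-1}$ entries, whose sides are powers of $\lambda$. Then $T=(x_1,\dots,x_a;T')$ is a random box with $\lambda^k$ entries, independent of $(F,G)$. We claim that
$$
\begin{aligned}
a\,J(S_{T'}\mid G',x,T')
&\le\sum_{i=1}^aJ\big((S_i)_{T'}\mid G,(x_l,L_l)_{l<i},x_i,T'\big)\\
&\le J\big((S_1)_{T'},\dots,(S_a)_{T'}\mid G,T\big)\\
&\le10\,J(F_T\mid G,T)+\lambda^k\operatorname{mse}(F_x\mid G,x,L)\\
&\lesssim\lambda^k\rho .
\end{aligned}
$$

For the first line, exchange $(x_i,L_i)$ with $(x,L)$ in the $i$-th term, and then add the rest of $G'$ to the conditioning by Lemma 2(a).

For the second, expand its right side by Lemma 2(b), and add $(L_l,Z_l)_{l<i}$ to the conditioning of the $i$-th term. This can only decrease the term. The earlier noisy slices are then determined by the conditioning, and the variables $Z_l$ and $x_{i+1},\dots,x_a$ can be dropped by independence.

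The third line is Lemma 2(e). The fourth follows from Lemma 2(a), the definition of $\rho$, and (3).

Dividing by $\lambda^k$, we obtain
$$\rho_{k-j-1}(S\mid G',x)\lesssim\rho. \tag{5}$$

If $j+1<k$, apply the induction hypothesis to the order-$(m-1)$ tensor $S$ with side information $(G',x)$. It yields a message $L'$, generated from $(S,G',x)$, such that
$$I(S;L'\mid G',x)\lesssim\lambda^{k-(j+1)+m-2}\rho,\qquad\operatorname{mse}(S\mid G',x,L')\lesssim\rho .$$
Generating first $L$, then $S$, and then $L'$ is a randomized rule on $(F,G',x)$. Data processing gives $I(F;L'\mid G',x)\le I(S;L'\mid G',x)$. The triangle inequality and (3) give $\operatorname{mse}(F_x\mid G',x,L')\lesssim\rho$. Together with (4), this is a scheme of level $j+1$.

If $j+1=k$, then (5) and Lemma 2(c) give $\operatorname{mse}(S\mid G',x)\lesssim\rho$. Since $x$ is independent of $(F,G')$, the triangle inequality gives
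$$\operatorname{mse}(F\mid G')=\operatorname{mse}(F_x\mid G',x)\lesssim\rho .$$
Take $U=G'$ and use (4). There were $k$ steps, so the constants depend only on $m$ and $k$. □

*Proof of Theorem 1.* Write $E=E(M)$. We first show that every finitely supported random $F\in\mathcal H$ and every random box of shape $t$ with $|t|\le M$ satisfy
$$J(F_T\mid T)\le2^mE. \tag{6}$$

Some $t_i$ may exceed $n_i$, so put $s_i=\min(t_i,n_i)$. Let $F'\in\mathcal H_s$ use the indices of $T$ in the modes with $t_i\le n_i$, and all indices in the other modes. Blow up $F'$ by Lemma 1 with $Q=M/|s|$. The resulting shape is at most $\boldsymbol n$ and has at most $M$ entries. It therefore has a net whose log cardinality and squared radius are both at most $E$.

Let $W'$ be the net point nearest to the blow-up. Averaging $W'$ over cells approximates $F'$ with squared error at most $E/q$. Averaging over the remaining indices of $T$ then gives
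$$V(F_T\mid T,W')\le\frac{|t|}{|s|}\cdot\frac Eq\le2^mE .$$
Lemma 2(a) and (c) bound $J(F_T\mid T)$ by $E+2^{m-1}E$, which proves (6).

Now put $k=\lceil m/\eta\rceil$. If $M<2^k$, a single tensor serves as $\mathcal C$. Otherwise let $\lambda=\lfloor M^{1/k}\rfloor$, so that $2^{-k}M\le\lambda^k\le M$, and put $\delta=2^mA(m,k)E/\lambda^k$.

Let $\mathcal C$ be a maximal subset of $\mathcal H$ with squared distances greater than $8\delta N$. Maximality gives the required covering radius. Let $F$ be uniform on $\mathcal C$. By (6) and Lemma 3, there is $U$ with
$$\operatorname{mse}(F\mid U)\le\delta,\qquad I(F;U)\le C\lambda^{m-1}E\le CM^\eta E .$$
By Markov's inequality, the member of $\mathcal C$ nearest to $\mathbb E[F\mid U]$ equals $F$ with probability at least $1/2$. Fano's inequality gives $\log|\mathcal C|\le2I(F;U)+2\log2$. □

## 4 The Effect of Structure

Theorem 2 reduces the comparison of representations to counting. We now carry out the count for arbitrary combinations of low-rank assumptions. In this section, constants may also depend on the rank $r$.

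### 4.1 Comparable Representations

**Definition 3 (Representation).** A *representation* is a family $P$ of nonempty sets of modes that covers all modes. A binary tensor has *sign rank at most $r$ in $P$* if
$$Y(x)=\operatorname{sgn}\,w\big((u_B(x_B))_{B\in P}\big)$$
for a multilinear form $w$ and vectors $u_B(x_B)\in\mathbb R^r$. For a nonempty collection $\mathcal P$ of representations, $\mathcal S^{\mathcal P}$ is the model of tensors with sign rank at most $r$ in every $P\in\mathcal P$.

The partition into single modes gives the Tucker model. Merging two modes gives an understructured representation in the sense of [11], and partitions into two blocks give matricizations. Overlapping blocks describe, for example, pairwise interactions. Put
$$t_B=\prod_{i\in B}t_i,\qquad d(t)=\min_{P\in\mathcal P}\max_{B\in P}t_B .$$

**Lemma 4.** *For $r\ge3$ and $t\le\boldsymbol n$,*
$$c\,d(t)\le\log|\mathcal S^{\mathcal P}_t|\le C\,d(t)\log(2|t|).$$

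*Proof.* If $p\ge v$, then $p$ polynomials of degree at most $D$ in $v$ variables have at most $(8eDp/v)^v$ sign vectors, zeros included [18,12]. If $p<v$, they have at most $3^v$. In a representation attaining $d(t)$, the entries are the signs of $|t|$ polynomials of bounded degree in at most $Cd(t)$ variables. This gives the upper bound, as in [11].

For the lower bound, choose in each $P$ a block $B_P$ with $t_{B_P}\ge d(t)$. Greedily select positions so that no two agree on any $B_P$. Each choice excludes at most $|\mathcal P||t|/d(t)$ positions, so we select at least $d(t)/|\mathcal P|$.

Let $Y$ equal $+1$ on an arbitrary subset of these positions and $-1$ elsewhere. Fix $P$ and an injective integer encoding $z(x)=\sum_{B\in P}z_B(x_B)$. If $x_{B_P}$ extends to a positive position, that position is unique. In this case let $y(x_{B_P})$ be its code and put $b(x_{B_P})=1/2$. Otherwise put $y=0$ and $b=-1/2$. Then
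$$Y(x)=\operatorname{sgn}\Big(b(x_{B_P})-\big(z(x)-y(x_{B_P})\big)^2\Big).$$
Writing $z'=z_{B_P}-y$, the expression in parentheses is multilinear in $(1,z',b-z'^2)$ and the vectors $(1,z_B,z_B^2)$ for $B\ne B_P$. Hence $Y\in\mathcal S_t^{\mathcal P}$. □

### 4.2 Learning Curves

Theorem 2 and Lemma 4, with $t_i=\lfloor n^{\alpha_i}\rfloor$, give the following formula.

**Corollary 1.** *Fix $r\ge3$ and $0<\mu\le m$. Let all modes have size $n$, and let $M=\lfloor n^\mu\rfloor$. Then $\mathcal S^{\mathcal P}$ has minimax error $R(M)=n^{\kappa-\mu+o(1)}$, where*
$$\kappa=\max_{\substack{\alpha\in[0,1]^m\\ \sum_i\alpha_i\le\mu}}\ \min_{P\in\mathcal P}\ \max_{B\in P}\ \sum_{i\in B}\alpha_i .$$

**Table 1.** Minimax errors up to $n^{o(1)}$, for $m\ge3$ and $n\le M\le n^m$.

| Bounded sign rank is assumed in | $R(M)$ | $m=3$, $M=n^2$ |
|---|---|---|
| one mode unfolding | $\min(1,n^{m-1}/M)$ | $1$ |
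| two mode unfoldings ($m=3$) | $\sqrt{n/M}$ | $n^{-1/2}$ |
| all $m$ mode unfoldings | $n/M+M^{-1/m}$ | $n^{-2/3}$ |
| every merge of two modes | $n/M+M^{2/m-1}$ | $n^{-2/3}$ |
| the Tucker representation | $n/M$ | $n^{-1}$ |

The first and last rows are immediate, and $\alpha=(1,0,\dots,0)$ always gives $\kappa\ge1$. Unfolding along the mode with the largest $\alpha_i$ gives $\kappa\le\max(1,(m-1)\mu/m)$. Merging the two modes with the smallest $\alpha_i$ gives $\kappa\le\max(1,2\mu/m)$. Equal $\alpha_i$ attain the second term in both cases. For the unfoldings along modes 1 and 2 of a third-order tensor, choosing the larger of $\alpha_1,\alpha_2$ gives $\kappa\le(\mu+1)/2$. This is attained at $\alpha=(\frac{\mu-1}2,\frac{\mu-1}2,1)$.

### 4.3 Discussion

A real tensor whose unfoldings all have low rank has low Tucker rank. Table 1 shows that the analogue fails for sign patterns, and gives the statistical cost. For $m=3$, the three unfoldings together are as good as the Tucker model up to $M=n^{3/2}$, and polynomially worse for every larger exponent.

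Local counts also quantify the cost of overstructuring.

**Corollary 2.** *Let $\mathcal H$ and $\mathcal G$ be binary models with local complexities $K_{\mathcal H}$ and $K_{\mathcal G}$. For all $\eta>0$ and $2\le M\le N$, some member of $\mathcal H$ differs from every member of $\mathcal G$ on a fraction of entries at least*
$$\frac1M\Big(\frac{c\,K_{\mathcal H}(M)}{\log^{m+1}M}-CM^\eta K_{\mathcal G}(M)\Big).$$

*Proof.* Suppose that every member of $\mathcal H$ is within distance $\beta$ of $\mathcal G$. Applying (1) to the net of $\mathcal G$ from Theorem 1 gives $R_{\mathcal H}(M)\le2\beta+CM^\eta K_{\mathcal G}(M)/M$. Compare this with the lower bound of Theorem 2. □

Taking $M$ slightly above $n^{3/2}$, we find third-order tensors whose unfoldings all have sign rank at most three, but on which every Tucker model of fixed rank has error at least $n^{-1/2-o(1)}$.

The rates of Theorem 2 cannot be obtained from uniform convergence over the model. Consider the three unfoldings, the target $Y\equiv1$, and $M\le n^2/30$. On average, at least nine tenths of the observations share no pair of indices with another observation. By the proof of Lemma 4, the tensor that is positive exactly at these observations belongs to the model. It has expected training error at most $1/10$ and true error $1-O(1/n)$.

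Finally, blank entities are needed for the lower bound on $R(M)$. The matrices $uv^T$ with $u,v\in\{\pm1\}^n$ are closed under selection and duplication. Yet they are recovered exactly once the observed bipartite graph is connected, so their error falls far below $n/M$. The upper bounds apply to an arbitrary class after passing to its closure $\mathcal H_{\boldsymbol n}$.

## 5 Related Work

Generalization bounds from sign patterns were given for matrices in [15], for Tucker models in [11], and for tensor networks in [8]. All of them count patterns of the entire array. We do not use the lower count in [11, Lemma 4], which for $m\ge3$ and large modes exceeds the upper count in Lemma 3 of that paper. Estimation rates are known for particular models, including low permutation rank [13], binary CP models [17] and sign series [9].

Under a fixed distribution, learning is classically controlled by the metric entropy of the whole class [2,19]. Theorem 1 bounds this entropy in terms of subtensors of the size of the sample. The closest general results are those of Chernikov and Towsner [3] and of Coregliano and Malliaris [4], who characterize learnability in product spaces by finiteness of higher-arity VC dimensions. Holzman, Moran and Shlimovich [7] discretize classes of bounded linear VC dimension by their traces on a grid. These works do not determine the learning curve of each individual class.

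Bounding prediction error by information increments goes back at least to [6]. Using grids of all aspect ratios at a fixed volume recalls Smolyak's sparse grids [14]. To our knowledge, the repeated recompression of slices in Lemma 3 is new. Representing sparse sign patterns by low-degree polynomials, as in Lemma 4, is an idea from [1].

Limitations of flattening are known for multiparty communication [5] and for sums of nuclear norms [10]. In the latter case the loss comes from the convex relaxation, whereas the gaps in Table 1 hold for every learner.

## 6 Conclusion

For every tensor model, the minimax error from $M$ random entries is determined, up to $M^{o(1)}$, by its subtensors with at most $M$ entries. The relevant quantity is the number of sign patterns for binary data, and the denoising risk for real-valued data. This gives exact exponents for the benefit of structure, including all combinations of understructured representations. Our learners search over nets and are not computationally efficient. We also leave open whether the factor $M^{o(1)}$ can be reduced to a power of $\log M$.
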